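# Constraint Violation in Sample Average Approximation of Convex Programs: Sharp Rates and the Cost of Shared Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine by how much a sample average approximation (SAA) solution can violate an expected value constraint. The setting is convex programs in the Euclidean unit ball of $\mathbb R^k$, with bounded Lipschitz constraint functions and ties broken by least norm. With one constraint and $N\ge k$ scenarios, the worst-case violation is of order $k/N+1/\sqrt N$. This bound needs no constraint qualification and holds for all right-hand sides simultaneously. With $m\le\lceil k/2\rceil$ constraints, we find the worst-case order for every assignment of scenarios to constraints. A second constraint on the same sample raises it to $\sqrt{k/N}$, whereas disjoint samples preserve the faster rate.

*Key words:* Sample average approximation; Expected value constraint; Efficient frontier; Common random numbers; Sample splitting; Conditional value-at-risk

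## 1 Introduction

Our starting point is the program
$$\min_{x\in X}\{f(x):\ g(x):=\mathbb E[G(x,\omega)]\le q\},\tag{1}$$
with $X\subset\mathbb R^k$ and a random element $\omega$ of a set $\Omega$. The constraint may limit an expected recourse cost or, after one variable is added, a conditional value-at-risk (CVaR). The SAA method draws independent copies $\omega_1,\dots,\omega_N$ of $\omega$ and solves
$$\min_{x\in X}\Big\{f(x):\ g_N(x):=N^{-1}\sum_{n=1}^NG(x,\omega_n)\le q\Big\}.\tag{2}$$

Wang and Ahmed [15] place the feasible region of (2) between those of (1) with right-hand sides $q\pm\epsilon$, using on the order of $(k/\epsilon^2)\log(1/\epsilon)$ scenarios. Their validation scheme, however, uses very little of this region. It lowers the right-hand side step by step and tests each optimal solution on a second sample.

This suggests a question. *How accurate is the sampled constraint at the solutions produced as its right-hand side varies, and does it matter that (1) has only one such constraint?*

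We answer this for convex problems with bounded Lipschitz constraint functions, normalized as in (A1)–(A3) below, and for optimal solutions of least norm. Suppose that constraint $i$ of $m$ is estimated from $N_i$ scenarios. We show that its error is at most of order
$$\rho_i:=\frac1{\sqrt{N_i}}+\frac{k}{N_i}+\frac{\sqrt{k s_i}}{N_i},\tag{3}$$
uniformly in its own right-hand side. Here $s_i\in[0,N_i]$ is an explicit measure of the overlap with the samples of the other constraints. It is zero for a single constraint or disjoint samples, and it equals $N_i$ for a common sample. When $m\le\lceil k/2\rceil$, a violation of order $\min\{1,\rho_i\}$ is attained for every pattern of overlap.

As a consequence, for every $m$ and small $\epsilon$, the least total number of scenarios with which SAA guarantees expected violation at most $\epsilon$ in each constraint has order
$$\min\Big\{\frac k{\epsilon^2},\ m\Big(\frac k\epsilon+\frac1{\epsilon^2}\Big)\Big\}.\tag{4}$$
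For example, with two constraints and $k\approx1/\epsilon$, a common sample must have size of order $\epsilon^{-3}$. A sample of order $\epsilon^{-2}$ suffices if each constraint sees only its own half.

Earlier finite-sample work on sampled constraints takes other routes. Oliveira and Thompson [12] obtain sample sizes of order $\epsilon^{-2}$ times a localized entropy term, under metric regularity or Slater's condition. Guigues, Juditsky and Nemirovski [7] give confidence bounds for optimal values. Súkeník and Lampert [14] study empirical Pareto fronts through generalization bounds for the individual objectives. Lam and Qian [9] validate a solution path on held-out data, and Cotter et al. [5] select Lagrange multipliers on held-out data. In our results each constraint is certified by the scenarios that were used to impose it.

The closest results concern minimizing an expectation over a fixed convex set. Feldman [6] showed that uniform convergence can require order $k/\epsilon^2$ scenarios, and that sample minimizers can require order $k/\epsilon$. Carmon, Livni and Yehudayoff [3] proved that order $(k/\epsilon)\log(1/\epsilon)+1/\epsilon^2$ suffices for sample minimizers; see also the account in [4]. We use their idea of splitting each integrand into an affine minorant and a nonnegative remainder. Up to logarithmic factors, the single-constraint rate could be obtained by applying their argument to sublevel sets of $f$. What is new here is the bound along the whole frontier with no logarithmic loss, and the exact dependence on shared scenarios. Our lower bounds build on Feldman's functions and on the idea of Burla and Livni [2] of making the optimal solution encode the sample. They concern SAA only, and not methods such as stochastic approximation [10].

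Section 2 proves the upper bounds and applies them to CVaR. Section 3 gives the consequences for validation, Section 4 constructs the matching instances, and Section 5 concludes.

## 2 Convergence Results

Our main tool is chaining. Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, and $W$ is a standard normal vector. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Probability spaces are complete. We use the following standard facts (cf. [1]).

- **(F1)** If a centered process has sub-Gaussian increments in a metric with covering numbers $\mathcal N(\delta)$, its expected oscillation is at most $C\int_0^\infty\sqrt{\log\mathcal N(\delta)}\,d\delta$. For $\delta\le1$, any subset of the unit ball of $\mathbb R^k$ contains a $\delta$-net of size at most $(3/\delta)^k$.
- **(F2)** A 1-Lipschitz function of $W$ has variance at most 1. The expected maximum of $M$ such functions exceeds their largest mean by at most $\sqrt{2\log M}$.
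- **(F3)** For symmetric matrices $Q_1,\dots,Q_M$, we have $\mathbb E\max_l(W^\top Q_lW-\operatorname{tr}Q_l)\le C\log(2M)\max_l\|Q_l\|_F$.
- **(F4)** If $Z$ is a function of independent variables, and changing the $n$th changes $Z$ by at most $d_n$, then $\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\lambda^2\sum_nd_n^2/8$.

### 2.1 A Single Constraint

We work under three assumptions. Other radii and bounds are covered by rescaling.

- **(A1)** $X$ is a nonempty compact convex subset of the unit ball of $\mathbb R^k$, and $f$ is continuous and convex on $X$.
- **(A2)** $G$ is measurable in $\omega$, and each $G(\cdot,\omega)$ is convex and 1-Lipschitz on $\mathbb R^k$.
- **(A3)** $|G|\le1$ on $X\times\Omega$.

When (2) is feasible, $\hat x(q)$ denotes its optimal solution of least norm. Some tie-breaking rule is needed, since for constant $f$ every feasible point is optimal.

A *ranking* of $X$ is a complete and transitive relation $\preceq$ for which every set $\{y\in X:y\preceq x\}$ is convex. Given a ranking and a continuous function $\psi$, define
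$$\psi^\downarrow(x):=\inf_{y\preceq x}\psi(y),\qquad e_\psi(x):=\psi(x)-\psi^\downarrow(x)\ge0.$$
We call $e_\psi(x)$ the *inefficiency* of $x$.

The *cost ranking* puts $y\preceq x$ if $f(y)<f(x)$, or if $f(y)=f(x)$ and $\|y\|\le\|x\|$. It is a ranking because $f$ and the norm are convex. Under it, every $y\preceq\hat x(q)$ other than $\hat x(q)$ is infeasible in (2). Hence
$$e_{g_N}(\hat x(q))=0\quad\text{whenever (2) is feasible}.\tag{5}$$

We shall allow the sampling error to grow with the inefficiency. The first lemma shows that this is enough.

**Lemma 1** *Let $\psi$ and $g$ be continuous, and suppose $|\psi-g|\le Z+e_g/2$ on $X$ for a number $Z$. Then*
$$|\psi^\downarrow-g^\downarrow|\le Z,\qquad e_\psi\le\tfrac32e_g+2Z,\qquad e_g\le2e_\psi+4Z,\qquad|\psi-g|\le3Z+e_\psi.$$

**Proof.** Let $y\preceq x$. Then $g^\downarrow(y)\ge g^\downarrow(x)$, so $e_g(y)\le g(y)-g^\downarrow(x)$. Consequently
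$$g^\downarrow(x)-Z\le\psi(y)\le g(y)+\tfrac12\big(g(y)-g^\downarrow(x)\big)+Z.$$
Taking infima over $y$ gives the first claim. It follows that $|e_\psi-e_g|\le2Z+e_g/2$, which gives the next two. The last follows from the third and the hypothesis. $\square$

The next lemma replaces a union bound over right-hand sides. An interval of *level* $j\ge0$ is one of the $3\cdot2^j$ intervals $[i2^{-j},(i+1)2^{-j})\subset[0,3)$ with $i$ an integer. For such an interval $I$, let $I^+:=I+|I|$ be its right neighbor. If $j\ge1$, let $I^*$ be the interval of level $j-1$ containing $I$.

**Lemma 2** *Let $A:[0,4)\to\mathbb R^{n\times d}$ be measurable with $\|A(u)\|_F\le1$, and let $B_I$ be the average of $A$ over $I^+$. Let $W\in\mathbb R^n$, $U\in[0,3)$ and $z\in\mathbb R^d$ be random and arbitrarily dependent. Suppose $W$ is standard normal, $U$ has density at most 1, and $\|z\|\le1$. Let $I_j$ be the interval of level $j$ containing $U$. If, for a fixed $J\ge0$,*
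$$\|(B_{I_J}-B_{I_j})z\|\le2^{-j/2}\qquad(0\le j\le J),\tag{6}$$
*then $\mathbb E\langle W,B_{I_J}z\rangle\le C$.*

**Proof.** Only levels $0,\dots,J$ are used.

*Subspaces.* Let $I$ have level $j<J$. Let $E_I$ be the span of the left singular vectors, with singular value above $2^{-j/4}$, of the two matrices $B_K$ with $K^*=I$. Then $\dim E_I\le2\cdot2^{j/2}$. Write $\hat I$ for the interval with the same left end as $I$ and three times its length, and put
$$V_I:=\sum_{K:\ \hat K\supseteq\hat I}E_K.$$
The sum has at most three terms of each level up to $j$, and none of higher level. Hence $\dim V_I\le C2^{j/2}$. At level $J$ put $V_I:=\mathbb R^n$.

If $K\subset I\cup I^+$ has higher level than $I$, then $\hat K\subset\hat I$, and therefore
$$V_I\subseteq V_K.\tag{7}$$
In particular $V_{I^*}\subseteq V_I$. Let $P_I$ be the orthogonal projection onto $V_I\cap V_{I^*}^\perp$, with $V_{I^*}:=\{0\}$ at level 0. The projections $P_{I_0},\dots,P_{I_J}$ are mutually orthogonal and sum to the identity. Put $D_I:=P_IB_I$. At level $j$,
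$$\|D_I\|\le2^{-(j-1)/4}.\tag{8}$$
This is trivial for $j=0$. For $j\ge1$ it holds because the range of $P_I$ is orthogonal to $E_{I^*}$.

*An energy bound.* Fix $u$. Each level has at most one interval $I$ with $u\in I^+$. Let $I$ and $K$ be two such intervals, with the level of $K$ higher by at least two. Then $K^+\subset I^+$, so $K\subset I\cup I^+$, and hence $K^*\subset I\cup I^+$. By (7), $V_I\subseteq V_{K^*}$, so $P_IP_K=0$. Treating even and odd levels separately gives $\sum_{I:\,u\in I^+}\|P_IA(u)\|_F^2\le2$. By the density bound and Jensen's inequality,
$$\mathbb E\sum_{j=0}^J\|D_{I_j}\|_F^2\le\sum_I|I|\,\|D_I\|_F^2\le\sum_I\int_{I^+}\|P_IA(u)\|_F^2\,du\le8.\tag{9}$$

*Chaining.* Let $R_I:=\sum_{K\supseteq I}D_K$. Then
$$B_{I_J}z=R_{I_J}z+\sum_{j<J}P_{I_j}(B_{I_J}-B_{I_j})z,$$
and (6) gives
$$\langle W,B_{I_J}z\rangle\le\|R_{I_J}^\top W\|+\sum_{j<J}2^{-j/2}\max_{I\text{ of level }j}\|P_IW\|.$$
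By (F2), the last sum has expectation at most $C\sum_j2^{-j/2}(2^{j/4}+\sqrt{j+1})\le C$.

For the first term, orthogonality gives $\|R_I\|_F^2=\sum_{K\supseteq I}\|D_K\|_F^2\le j+1$ at level $j$. With $R_{I^*}:=0$ at level 0, put
$$Q_I:=R_IR_I^\top-R_{I^*}R_{I^*}^\top=D_IR_I^\top+R_{I^*}D_I^\top.$$
By (8), $\|Q_I\|_F\le C\sqrt{j+1}\,2^{-j/4}$. Telescoping,
$$\|R_{I_J}^\top W\|^2=\|R_{I_J}\|_F^2+\sum_{j=0}^J\big(W^\top Q_{I_j}W-\operatorname{tr}Q_{I_j}\big).$$
Bound each summand by its maximum over level $j$. Then (9) and (F3) give
$$\mathbb E\|R_{I_J}^\top W\|^2\le8+C\sum_j(j+1)^{3/2}2^{-j/4}\le C.\qquad\square$$

**Lemma 3** *Let $X$ be as in (A1), with any ranking. Let $\phi_1,\dots,\phi_n$ be convex and 1-Lipschitz on $\mathbb R^k$, with $|\phi_l|\le1$ on $X$. Put $\bar g:=n^{-1}\sum_l\phi_l$ and $a(x):=n^{-1/2}(\phi_l(x))_{l\le n}$. Then for every $r>0$,*
$$\mathbb E\sup\{|\langle W,a(x)\rangle|:\ e_{\bar g}(x)\le r\}\le C(1+\sqrt{kr}).$$

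**Proof.** By monotonicity, and since $e_{\bar g}\le2$, we may assume $1/k\le r\le2$. As $W$ is symmetric and $\|a(x)\|\le1$, we may drop the absolute value. By separability it suffices to consider finitely many points $x_1\preceq\dots\preceq x_M$ of inefficiency at most $r$. The numbers $h_t:=\bar g^\downarrow(x_t)\in[-1,1]$ are nonincreasing in $t$.

*Affine minorants.* Let $y_t$ minimize $\bar g$ on the closure of $\{y:y\preceq x_t\}$. By the optimality condition and the subdifferential sum rule, there are $\xi_{tl}\in\partial\phi_l(y_t)$ such that the functions $\ell_{tl}(x):=\phi_l(y_t)+\langle\xi_{tl},x-y_t\rangle$ satisfy
$$n^{-1}\sum_l\ell_{tl}(x_s)\ge h_t\qquad(s\le t).\tag{10}$$
Also $0\le\phi_l-\ell_{tl}\le4$ on $X$. Define the $n\times(k+1)$ matrix $A_t$ by $A_t(x,1)=n^{-1/2}(\ell_{tl}(x))_l$. Then $\|A_t\|_F^2\le5$.

*A time scale.* Let $\tau$ be the first index maximizing $\langle W,a(x_t)\rangle$. Starting at 0, lay out consecutive half-open intervals $L_1,L_1',\dots,L_M,L_M'$. Take $|L_t|=\Pr\{\tau=t\}$, take $|L_t'|=h_t-h_{t+1}$ for $t<M$, and let $L_M'$ be unbounded. Put $t(u):=t$ on $L_t\cup L_t'$.

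Given $W$, draw $U$ uniformly from $L_\tau$. Then $U\in[0,3)$ has density at most 1. By construction,
$$u\in L_s,\ u'\ge u\quad\Longrightarrow\quad t(u')\ge s\ \text{ and }\ h_s-h_{t(u')}\le u'-u.\tag{11}$$

Let $B_I$ be the average of $A_{t(u)}$ over $I^+$, and write
$$b_I(x):=a(x)-B_I(x,1)=n^{-1/2}(\Delta_{Il}(x))_l.$$
Each $\Delta_{Il}$ is 2-Lipschitz and takes values in $[0,4]$ on $X$. If $L_s$ meets an interval $I$ of level $j$, then (10), (11) and $\bar g(x_s)\le h_s+r$ give
$$n^{-1}\sum_l\Delta_{Il}(x_s)\le r+2^{1-j},\qquad\text{hence}\qquad\|b_I(x_s)\|^2\le4(r+2^{1-j}).\tag{12}$$
Choose $J\ge0$ with $r\le2^{1-J}<2r$, and split $a(x_\tau)=B_{I_J}(x_\tau,1)+b_{I_J}(x_\tau)$.

*The affine part.* For $j\le J$, (12) gives $\|b_{I_j}(x_\tau)\|\le4\cdot2^{-j/2}$. Thus $\|(B_{I_J}-B_{I_j})(x_\tau,1)\|\le8\cdot2^{-j/2}$. Lemma 2, applied to $A_{t(u)}/3$ and $z=(x_\tau,1)/3$, yields $\mathbb E\langle W,B_{I_J}(x_\tau,1)\rangle\le C$.

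*The remainder.* Let $\mathcal R$ be the set of vectors $b_I(x_s)$ such that $I$ has level $J$ and meets $L_s$. By (12) they have norm at most $\sqrt{12r}$. Two of them with the same $I$ satisfy
$$\|b_I(x_s)-b_I(x_t)\|^2\le2\|x_s-x_t\|\,n^{-1}\sum_l\big(\Delta_{Il}(x_s)+\Delta_{Il}(x_t)\big)\le12r\|x_s-x_t\|.$$
There are $3\cdot2^J\le6k$ intervals of level $J$. So for $\delta\le1$, the set $\mathcal R$ has a $\delta\sqrt{12r}$-net of size at most $6k(3/\delta^2)^k$. By (F1), $\mathbb E\max_{b\in\mathcal R}\langle W,b\rangle\le C\sqrt{kr}$. Since $b_{I_J}(x_\tau)\in\mathcal R$, the lemma follows. $\square$

For later use, the next lemma allows scenarios with different distributions.

**Lemma 4** *Suppose (A1)–(A3) hold, and fix a ranking. Let $\omega_1,\dots,\omega_N$ be independent, let $g:=\mathbb Eg_N$, and define*
$$Z:=\sup_{x\in X}\{|g_N(x)-g(x)|-e_g(x)/2\}.\tag{13}$$
*Then for all $\lambda\ge0$,*
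$$\log\mathbb Ee^{\lambda Z}\le C\lambda\Big(\frac kN+\frac1{\sqrt N}\Big)+\frac{\lambda^2}{2N}.\tag{14}$$

**Proof.** Changing one scenario changes $Z$ by at most $2/N$. By (F4) it suffices to bound $\mathbb EZ$, which is finite.

Let $g_N'$ and $Z'$ come from an independent copy $(\omega_n')$ of the sample, and put $\bar g:=(g_N+g_N')/2$. Lemma 1 with $\psi=\bar g$ gives $e_{\bar g}\le\frac32e_g+Z+Z'$. Hence $e_g/2\ge(e_{\bar g}-Z-Z')/4$. By Jensen's inequality,
$$\mathbb EZ\le\mathbb E\sup_X\{|g_N-g_N'|-e_g/2\}\le\mathbb E\sup_X\{|g_N-g_N'|-e_{\bar g}/4\}+\tfrac12\mathbb EZ.$$

Put $\phi_n:=G(\cdot,\omega_n)$ and $\phi_{N+n}:=G(\cdot,\omega_n')$, and define $a$ from these $2N$ functions as in Lemma 3. Take $W\in\mathbb R^{2N}$ independent of both samples, and let $\sigma_n:=\operatorname{sign}(W_n-W_{N+n})$. Swapping $\omega_n$ with $\omega_n'$ preserves both $\bar g$ and the joint law. We may therefore replace $g_N-g_N'$ in the last supremum by
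$$N^{-1}\sum_n\sigma_n(\phi_n-\phi_{N+n})=\sqrt{2\pi/N}\,\big\langle\mathbb E[W\mid\sigma],a\big\rangle.$$
A second use of Jensen's inequality gives
$$\mathbb EZ\le2\,\mathbb E\sup_X\big\{\sqrt{2\pi/N}\,|\langle W,a\rangle|-e_{\bar g}/4\big\}.\tag{15}$$

Condition on the samples. For $j\ge0$, let $H_j$ be the supremum of $|\langle W,a\rangle|$ over $\{e_{\bar g}\le4^j/k\}$. Lemma 3 and (F2) give $\mathbb EH_j\le C2^j$ and $\operatorname{Var}H_j\le1$. So $\Lambda:=\sup_j2^{-j}H_j$ satisfies $\mathbb E\Lambda^2\le C+2\sum_j4^{-j}\le C$.

For each $x$, the least $j$ with $e_{\bar g}(x)\le4^j/k$ gives
$$|\langle W,a(x)\rangle|\le\Lambda\big(1+2\sqrt{k\,e_{\bar g}(x)}\big).$$
Since $b\sqrt t-t/4\le b^2$ for $b,t\ge0$, the supremum in (15) is at most $\sqrt{2\pi/N}\,\Lambda+8\pi\Lambda^2k/N$. Taking expectations completes the proof. $\square$

By (14) and Chernoff's bound, there is an absolute constant $C_0$ such that
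$$\Pr\{3Z>\epsilon_N(\beta)\}\le\beta,\qquad\epsilon_N(\beta):=C_0\Big(\frac kN+\sqrt{\frac{\log(e/\beta)}N}\Big).\tag{16}$$

**Proposition 1** *Suppose (A1)–(A3) hold, and let $\beta\in(0,1)$ and $\epsilon>0$.*

*(i) Convergence rate: with probability at least $1-\beta$, for every $q$ for which (2) is feasible,*
$$|g(\hat x(q))-g_N(\hat x(q))|\le\epsilon_N(\beta).$$

*(ii) Sample size: all these solutions satisfy $g(\hat x(q))\le q+\epsilon$ with probability at least $1-\beta$ if*
$$N\ge C\Big(\frac k\epsilon+\frac{\log(e/\beta)}{\epsilon^2}\Big).$$

**Proof.** Use the cost ranking. By (5) and Lemma 1, the error in (i) is at most $3Z$. Now (16) gives (i), and (ii) follows. $\square$

The same event covers every minimizer of $f+\pi g_N$ on $X$, for every $\pi>0$, because these points also have $e_{g_N}=0$.

### 2.2 Several Constraints

Now consider constraints $g_j(x):=\mathbb E[G_j(x,\omega)]\le q_j$ for $j=1,\dots,m$, and an iid sequence $(\omega_n)$. A *design* is a list of nonempty finite index sets $S_1,\dots,S_m$, with sizes $N_j$. It defines the problem
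$$\min_{x\in X}\Big\{f(x):\ \hat g_j(x):=N_j^{-1}\sum_{n\in S_j}G_j(x,\omega_n)\le q_j,\ \ j=1,\dots,m\Big\},\tag{17}$$
whose optimal solution of least norm we denote by $\hat x$.

Fix $i$. Partition $\bigcup_{j\ne i}S_j$ into *cells*, putting two indices in the same cell when they belong to the same sets $S_j$, $j\ne i$. The overlap in (3) is
$$s_i:=\sum_{\text{cells }\Gamma}\frac{|\Gamma\cap S_i|^2}{|\Gamma|}\le N_i.$$
For two constraints, $s_1=|S_1\cap S_2|^2/N_2$. For $n$ in a cell $\Gamma$ we write $c_n:=|\Gamma\cap S_i|/|\Gamma|$, so that $\sum_nc_n^2=s_i$.

Let $\mathcal F$ be the $\sigma$-field generated by the unordered sample in each cell. By exchangeability, given $\mathcal F$, the scenarios indexed by $\Gamma\cap S_i$ are drawn without replacement from those of $\Gamma$, independently across cells. The remaining scenarios of $S_i$ are independent copies of $\omega$.

**Proposition 2** *Suppose (A1) holds and every $G_j$ satisfies (A2) and (A3). Fix a design, an index $i$, the numbers $q_j$ for $j\ne i$, and $\beta\in(0,1)$. With probability at least $1-\beta$, for every $q_i$ for which (17) is feasible,*
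$$|g_i(\hat x)-\hat g_i(\hat x)|\le C\Big(\rho_i+\sqrt{\frac{\log(1/\beta)}{N_i}}\Big).$$

**Proof.** Condition on $\mathcal F$. This fixes the compact convex set $X':=\{x\in X:\hat g_j(x)\le q_j,\ j\ne i\}$, which we may assume nonempty. The conditional mean of $\hat g_i$ is
$$\tilde g:=g_i+N_i^{-1}\sum_nc_n\big(G_i(\cdot,\omega_n)-g_i\big).$$
Define $Z$ by (13) with $X'$, $\hat g_i$, $\tilde g$ and the cost ranking. By (5) and Lemma 1, for every $q_i$,
$$|g_i(\hat x)-\hat g_i(\hat x)|\le3Z+Y,\qquad Y:=\sup_X|\tilde g-g_i|.$$

If the draws within cells were made with replacement, Lemma 4 would give (14) conditionally on $\mathcal F$, with $N=N_i$. We transfer this bound by Hoeffding's comparison [8], whose proof we recall. Draw $l$ items from a cell with replacement, and extend the set of items drawn to a set of size $l$ uniformly at random. By symmetry this set is a uniform sample without replacement. Given the set, each of its members was drawn once on average. Thus the sample average without replacement is a conditional expectation of the one with replacement. Since $e^{\lambda Z}$ is a convex function of the sample average, Jensen's inequality shows that (14) remains valid.

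For $Y$, the increments of $\tilde g-g_i$ are sub-Gaussian in the metric $\sqrt{s_i}\,\|x-y\|/N_i$. Its variance at any point is at most $s_i/N_i^2$. So (F1) gives $\mathbb EY\le C\sqrt{ks_i}/N_i$. By (F4) with $d_n=2c_n/N_i$, we have $\log\mathbb Ee^{\lambda(Y-\mathbb EY)}\le\lambda^2/(2N_i)$. Apply Chernoff's bound to $Z$ and to $Y$, each at level $\beta/2$. $\square$

### 2.3 CVaR Constraints

For $\alpha\in(0,1)$ and $|G|\le1$, the formula of Rockafellar and Uryasev [13] reads
$$\mathrm{CVaR}_\alpha(x)=\min_{|t|\le1}\big\{t+(1-\alpha)^{-1}\mathbb E[G(x,\omega)-t]_+\big\}.$$
Let $\mathrm{CVaR}^N_\alpha$ be its sample version. In this subsection $\hat x(q)$ is the least-norm minimizer of $f$ over $\{x\in X:\mathrm{CVaR}_\alpha^N(x)\le q\}$.

**Proposition 3** *Under (A1)–(A3), with probability at least $1-\beta$, for every $q$ for which $\hat x(q)$ exists,*
$$\big|\mathrm{CVaR}_\alpha(\hat x(q))-\mathrm{CVaR}^N_\alpha(\hat x(q))\big|\le\frac{C\,\epsilon_N(\beta)}{1-\alpha}.$$

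**Proof.** Consider the integrand $\frac13\{(1-\alpha)t+[G(x,\omega)-t]_+\}$ on $X\times[-1,1]$, with mean $\gamma$ and sample average $\gamma_N$. After the variables are halved, (A1)–(A3) hold in dimension $k+1$. Rank pairs $(x,t)$ by the cost ranking of $x$ alone, and define $Z$ by (13).

Let $p=(\hat x(q),\hat t)$, where $\hat t$ attains the sample minimum. As in (5), $e_{\gamma_N}(p)=0$, so $\frac{1-\alpha}3\mathrm{CVaR}^N_\alpha(\hat x(q))=\gamma_N^\downarrow(p)$. On the other hand, $\frac{1-\alpha}3\mathrm{CVaR}_\alpha(\hat x(q))$ lies between $\gamma^\downarrow(p)$ and $\gamma(p)$. Lemma 1 gives $|\gamma_N^\downarrow(p)-\gamma^\downarrow(p)|\le Z$ and $e_\gamma(p)\le4Z$. The two quantities therefore differ by at most $5Z$, and (16) applies. $\square$

We do not claim that the dependence on $\alpha$ is optimal.

## 3 Validation Scheme

Because the bounds are uniform in $q$, the right-hand side may be chosen after looking at the sample, and neither a test sample nor a Lagrange multiplier is needed. Integer variables can also be included. Let $v(q)$ and $v_N(q)$ be the optimal values of (1) and (2), taken to be $+\infty$ when the problem is infeasible.

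**Proposition 4** *Let $X$ be a union of $M$ sets, on each of which (A1)–(A3) hold, and put $\epsilon:=\epsilon_N(\beta/M)$. With probability at least $1-\beta$, the following holds for every $q$. Each least-norm optimal solution of (2) with right-hand side $q-\epsilon$ is feasible for (1), and*
$$v_N(q+\epsilon)\le v(q)\le v_N(q-\epsilon).$$

**Proof.** By (16), with probability at least $1-\beta$ we have $3Z\le\epsilon$ on every piece, each with its cost ranking. A least-norm optimal solution over $X$ is also one over its own piece. So the proof of Proposition 1 gives feasibility and the upper bound.

If (1) is feasible, let $x$ be a least-norm optimal solution. As in (5), $e_g(x)=0$ within its piece. Hence $g_N(x)\le q+Z\le q+\epsilon$, which gives the lower bound. $\square$

## 4 Worst-Case Instances

We now show that (3) cannot be improved. Take $i=1$, and write $N=N_1$ and $s=s_1$. The instances below lie in the ball of radius 2, and their constraint functions are 2-Lipschitz and bounded by 4. Halving the variables and dividing the constraints by 4 restores (A1)–(A3). Unused coordinates are zero, and unused constraints have $G_j\equiv-1$ and $q_j=0$.

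For independent random signs $\sigma_n$, the sum $\Sigma=\sum_na_n\sigma_n$ satisfies $\mathbb E\Sigma^4\le3\|a\|^4$. The Paley–Zygmund inequality and symmetry give
$$\Pr\{\Sigma\ge\|a\|/2\}\ge3/32.\tag{18}$$

### 4.1 Problem Instances

**Instance I.** Let $X=[-2,2]$, $f(x)=-x$, $G_1(x,\omega)=x-\omega$ and $q_1=0$, where $\omega$ is a random sign. The unique solution $\hat x$ is the sample mean. By (18), the violation $g_1(\hat x)=\hat x$ is at least $1/(2\sqrt N)$ with probability at least $3/32$.

The other two instances share a construction. Assume $k\ge144$ and $m\le\lceil k/2\rceil$, and put $d:=\lfloor k/3\rfloor$. Let $\mathcal C\subset\{\pm d^{-1/2}\}^d$ be a maximal set with pairwise inner products at most $1/2$. By Hoeffding's inequality, at most a fraction $e^{-d/8}$ of this cube has inner product above $1/2$ with a given vertex. So $|\mathcal C|\ge e^{d/8}$.

A scenario consists of independent bits $b_w(\omega)$, $w\in\mathcal C$, each with mean $p$, and an independent uniform label. The label set is finite, and so large that all scenarios in the design are distinct with probability at least $0.9$. Following [6], define
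$$F(\zeta,\omega):=\max_{w\in\mathcal C}b_w(\omega)\,[\langle w,\zeta\rangle-1/2]_+,\qquad\zeta\in\mathbb R^d.$$
This function is convex, nonnegative and 1-Lipschitz in $\zeta$, and $F(w,\omega)=b_w(\omega)/2$ for $w\in\mathcal C$.

Put $\eta:=p/(4m)$, and choose numbers $\kappa(\omega)\in(0,\eta)$, $\omega\in\Omega$, that are linearly independent over the rationals. For a set $\mathcal J$ of constraints, let $\hat y\in\mathbb R^{\mathcal J}$ have coordinates $\hat y_j:=N_j^{-1}\sum_{n\in S_j}\kappa(\omega_n)$. Then $\hat y$ determines the unordered sample of each $S_j$, $j\in\mathcal J$.

Let $\mathcal Y$ be the finite set of possible values of $\hat y$. Given any map $\chi:\mathcal Y\to\mathcal C$, use variables $x=(\zeta,y,z,u)$ and set
$$X:=\operatorname{conv}\{(\chi(y'),y',\|y'\|^2):y'\in\mathcal Y\}\times[0,1],\qquad f(x):=z+u.$$
This takes $d+|\mathcal J|+2\le k$ coordinates.

**Lemma 5** *The unique minimizer of $f$ over $\{x\in X:\ y_j+u\ge\hat y_j,\ j\in\mathcal J\}$ is*
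$$x^*:=(\chi(\hat y),\hat y,\|\hat y\|^2,0).$$

**Proof.** Let $x$ belong to this set, and let $\lambda_{y'}$ be convex weights representing $(\zeta,y,z)$. Then
$$\begin{aligned}f(x)&=\|\hat y\|^2+2\langle\hat y,y-\hat y\rangle+u+\sum_{y'}\lambda_{y'}\|y'-\hat y\|^2\\&\ge\|\hat y\|^2+(1-2m\eta)u+\sum_{y'}\lambda_{y'}\|y'-\hat y\|^2.\end{aligned}$$
Since $2m\eta<1$, this exceeds $f(x^*)=\|\hat y\|^2$ unless $u=0$ and $\lambda_{\hat y}=1$. $\square$

**Instance II.** Take $\mathcal J=\{1\}$, $p=\min\{1/2,\,d/(32N)\}$, $q_1=0$ and
$$G_1(x,\omega):=F(\zeta,\omega)+\kappa(\omega)-y_1-u.$$
Call $w$ *unseen* if $b_w(\omega_n)=0$ for all $n\in S_1$. These events are independent over $w$, and each has probability $(1-p)^N\ge e^{-2pN}\ge e^{-d/16}$. So some $w$ is unseen with probability at least $1-1/e$. Let $\chi(\hat y)$ be an unseen $w$ whenever one exists.

On that event $x^*$ is feasible in (17). Since $F\ge0$, every feasible point satisfies $y_1+u\ge\hat y_1$. By Lemma 5, $x^*$ is the unique optimal solution. Its violation is $g_1(x^*)\ge p/2-\eta\ge p/4$.

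**Instance III.** Put $l:=\lfloor d/48\rfloor\ge k/288$ and $\theta:=\sqrt{ls/8}$. Suppose $s\ge k$ and $\theta\ge8\sqrt N$. Take $\mathcal J=\{2,\dots,m\}$, $p=1/2$, and
$$G_1:=F(\zeta,\omega)-u,\quad q_1:=\frac14-\frac\theta{8N},\qquad G_j:=\kappa(\omega)-y_j-u,\quad q_j:=0\quad(j\in\mathcal J).$$
Note that $l\le s/2$, so $\theta\le N/4$ and $q_1>0$. Let $\sigma_{nw}:=1-2b_w(\omega_n)$. Let $\hat w$ be the first maximizer of $\Sigma_w:=\sum_nc_n\sigma_{nw}$ in a fixed ordering of $\mathcal C$. It is $\mathcal F$-measurable.

When all scenarios are distinct, $\hat y$ reveals which of the sets $S_2,\dots,S_m$ each observed scenario belongs to. It therefore determines the unordered sample in each cell. So $\chi$ can be chosen such that $\chi(\hat y)=\hat w$ whenever the scenarios are distinct.

Since $c_n^2\le1\le s/(2l)$, the indices in the cells can be split greedily into $l$ blocks, each with $\sum c_n^2\ge s/(2l)$. Applying (18) to every block gives
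$$\Pr\{\Sigma_w\ge\theta\}\ge(3/32)^l\ge e^{-d/16}.$$
By independence over $w$, we have $\Sigma_{\hat w}\ge\theta$ with probability at least $1-1/e$.

Given $\mathcal F$, the sum $\sum_{n\in S_1}\sigma_{n\hat w}$ has mean $\Sigma_{\hat w}$. Its conditional variance is at most $N$, because draws without replacement have nonpositive covariance. By Chebyshev's inequality, it falls below $\Sigma_{\hat w}-\theta/2$ with probability at most $4N/\theta^2\le1/16$.

Thus, with probability at least $0.9-1/e-1/16>0.4$, we have $\chi(\hat y)=\hat w$ and
$$\hat g_1(x^*)=\frac14-\frac1{4N}\sum_{n\in S_1}\sigma_{n\hat w}\le q_1.$$
By Lemma 5, $x^*$ is then the unique optimal solution of (17). Since $g_1(x^*)=1/4$, its violation is $\theta/(8N)$.

### 4.2 Lower Bounds and Optimal Designs

**Proposition 5** *Let $m\le\lceil k/2\rceil$, and fix a design and an index $i$. There is an instance satisfying (A1)–(A3), with $X$ a polytope, $f$ linear and $\Omega$ finite, such that:*

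*(i) some $x^\circ\in X$ satisfies $G_j(x^\circ,\omega)\le q_j-c$ for all $j$ and $\omega$;*

*(ii) with probability at least $3/32$, problem (17) has a unique optimal solution $\hat x$, and*
$$g_i(\hat x)\ge q_i+c\min\{1,\rho_i\}.$$

**Proof.** We may take $i=1$. For (i), use $x^\circ=-2$ in Instance I and any point with $u=1$ in the others. For (ii), there are three cases.

- If $k<144$, then $\rho_1\le C/\sqrt N$, and we use Instance I.
- If $k\ge144$ and either $s<k$ or $\theta<8\sqrt N$, then $\rho_1\le C(k/N+1/\sqrt N)$. We use whichever of Instances I and II gives the larger violation.
- Otherwise $\rho_1\le C\theta/N$, and we use Instance III. $\square$

Instance III also shows why Proposition 2 fixes the other right-hand sides. Take $m=2$, $S_2=S_1$, $k$ large and $N\ge k$. The second sampled constraint is $-y_2-u\le-\hat y_2$, which is a deterministic function with a data-dependent right-hand side. Tuning the right-hand side of even one deterministic side constraint can therefore raise the violation to order $\sqrt{k/N}$.

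Finally we optimize over designs. Let $T(\epsilon)$ be the least value of $|S_1\cup\dots\cup S_m|$ among designs for which $\mathbb E[g_i(\hat x)-q_i]_+\le\epsilon$ for every $i$ and every instance satisfying (A1)–(A3). The violation is counted as zero when (17) is infeasible.

**Proposition 6** *For all $k,m\ge1$ and $0<\epsilon\le c$, the number $T(\epsilon)$ equals (4) up to absolute constant factors. This order is attained either by a common sample or by disjoint samples of equal size.*

**Proof.** Integrating the tail bound in Proposition 2 shows that the expected violation is at most $C\rho_i$. A common sample then gives the first term of (4), and disjoint samples give the second.

Conversely, take an admissible design with $T$ scenarios. Make all constraints vacuous except the first $m':=\min\{m,\lceil k/2\rceil\}$, and compute cells and overlaps for these alone. For small $\epsilon$, Proposition 5 forces $\rho_i\le C\epsilon$ for all $i\le m'$.

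Suppose some $S_i$ shares at least half of its indices with the other $m'-1$ sets. By the Cauchy–Schwarz inequality,
$$N_i^2/4\le\Big(\sum_\Gamma|\Gamma\cap S_i|\Big)^2\le s_iT.$$
Hence $\rho_i\ge\sqrt{k/(4T)}$, and $T\ge ck/\epsilon^2$.

Otherwise, counting unshared indices gives
$$T\ge\tfrac12\sum_{i\le m'}N_i\ge cm'\Big(\frac k\epsilon+\frac1{\epsilon^2}\Big).$$
Since $m'=m$ or $m'\ge k/2$, this is at least a constant multiple of (4). $\square$

## 5 Conclusions

For convex programs with one bounded Lipschitz expected value constraint, the sample is accurate to order $k/N+1/\sqrt N$ along the entire path of least-norm SAA solutions. With several constraints this rate survives under disjoint sampling, and shared scenarios add the term $\sqrt{ks_i}/N_i$. That term is unavoidable when $m\le\lceil k/2\rceil$. For any $m$, partial sharing never improves the worst-case total sample size by more than a constant factor over the better of the two extremes.

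These are worst-case statements, and we have not evaluated the constants. The instances that penalize a common sample are deliberately constructed and rely on exact optimization. How often the effect appears in applications remains open.
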